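# A sharp criterion for the variational completeness of transformer-type wave functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which neural wave functions can reach the ground state of a many-electron system. Such a model applies an antisymmetric readout to the output of an equivariant network. We first show that one token-mixing layer with generic frozen weights is enough, provided it satisfies a two-sample condition. We then prove that a real model is dense in the energy norm if and only if its readout has a nodal domain invariant under all even permutations. In particular, one real full determinant suffices, as do two sortlets, whereas one real product of spin determinants has a positive energy error on highly charged beryllium-like ions for every network. We also find the exact number of determinants needed to drive the variance of the local energy to zero, for real and complex orbitals and for full and spin-factorized determinants. On the same ions, the least variance of one real full determinant at energy error $\varepsilon$ is $\exp(\Theta(1/\varepsilon))$.

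## 1 Introduction

Neural wave functions such as FermiNet [2], PauliNet [3] and Psiformer [4] are among the most accurate methods for the electronic Schrödinger equation. They treat electrons as tokens, process them with a permutation-equivariant network, and impose the Pauli principle in a final antisymmetric readout. Readouts in use include products of spin determinants [2, 3], full determinants [4, 6], Vandermonde products [11] and sortlets [7].

This raises a basic question: *for which readouts can the model reach the exact ground state?* The known universality proofs for a single real determinant use discontinuous orbitals, and Hutter [5] left the continuous and differentiable cases open. Lin, Goldshlager and Lin [6] asked whether physical states can be represented. They found numerically that one full determinant is much better than one product of spin determinants. Richter-Powell et al. [7] left the universality of sortlets open.

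The relevant norms are $H^1$, which controls the energy, and $H^2$, which controls the variance of the local energy. The strongest result we know in these norms is due to Carleo and Rossi [8]. In three dimensions, one fixed *complex* determinant times a complex symmetric function is dense in $H^1$, and at most two such terms are needed in $H^2$. This leaves open the real models used for molecules. It also gives no lower bound for trainable orbitals.

Our starting point is the framework of Cheng, Lin, Shen and Li [1] for $L^p$ approximation by transformers. They discard inputs with repeated tokens, require the token-mixing layers only to distinguish the remaining tokens, and use analyticity to reduce this requirement to two samples. Two difficulties arise for wave functions. Derivatives must be approximated, so a set of measure zero can no longer be discarded freely. Moreover, the readout may be forced to vanish where the target does not. Our contributions are as follows.

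- We extend the two-sample reduction to Sobolev norms (Theorem 1). One frozen generic attention layer suffices, so the question becomes one about the readout alone.
- For every real readout, we characterize the continuous states in the $H^1$ closure of the model. This gives a necessary and sufficient condition for completeness (Theorem 2).
- We find the exact number of determinants needed for the energy and for the variance (Theorem 3). The lower bounds hold for Coulomb ground states and arbitrary continuous orbitals. In the borderline cases we determine the trade-off between energy and variance (Theorem 4).
- We apply the criterion to sortlets, Vandermonde products, coordinate backflow and pairing determinants (Corollaries 2–4).

Comparisons with earlier work follow the statements, and Appendix A records the origin of the tools we use.

## 2 Problem formulation

Let $d\ge2$ and $N=N_\uparrow+N_\downarrow$ with $N_\uparrow\ge2$. A configuration is a matrix $X\in\mathbb R^{N\times d}$ with rows $x_i$. The spin label is $\nu_i=1$ for $i\le N_\uparrow$ and $\nu_i=-1$ otherwise. The group $G=S_{N_\uparrow}\times S_{N_\downarrow}$ permutes rows by $(\sigma X)_{\sigma(i)}=x_i$, and $G^+$ is its subgroup of even permutations.

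We write $\Omega$ for the configurations in *general position*, meaning that no two electrons of equal spin coincide. A map $q$ is equivariant if $q(\sigma X)=\sigma q(X)$ for all $\sigma\in G$. A function $\psi$ is antisymmetric if $\psi(\sigma X)=\operatorname{sgn}(\sigma)\psi(X)$. For $s\in\{1,2\}$, the space $H^s_a$ consists of the antisymmetric functions in $H^s(\mathbb R^{N\times d})$ with values in $\mathbb F=\mathbb R$ or $\mathbb C$.

### 2.1 Architecture

**Definition 1 (Readout).** A readout is an antisymmetric $C^1$ function $A:\mathbb F^{N\times m}\to\mathbb F$ such that
$$A(t\star Q)=t^rA(Q)\qquad(t\ge0)$$
for some integer $r\ge1$. Here $t\star Q$ multiplies a fixed set of columns of $Q$ by $t$.

A *token-mixing family* is a real-analytic map $g:\mathbb R^{N\times d}\times\Theta\to\mathbb R^N$ that is equivariant in its first argument, where $\Theta$ is a connected open parameter set. Given $\theta_1,\dots,\theta_M\in\Theta$, the model is
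$$
\begin{aligned}
Y&=\tanh X\quad\text{(entrywise)},\\
u_i(Y)&=\big(y_i,\nu_i,g_i(Y;\theta_1),\dots,g_i(Y;\theta_M)\big),\\
\Psi(X)&=W(X)\,A\big(\rho(u_1(Y)),\dots,\rho(u_N(Y))\big).
\end{aligned}\tag{1}
$$
The token-wise map $\rho$ is a tanh network with one hidden layer and values in $\mathbb F^m$. The envelope $W\in H^s$ is a fixed positive, locally Lipschitz, $G$-invariant function. A Gaussian is allowed, and so is $\exp(-\sum_i|x_i|)$ when $d=3$.

Let $\mathcal T_A$ be the set of functions (1) obtained by varying **only** $\rho$. With softmax attention and a determinant readout, these functions are realized by sufficiently wide two-block Psiformers without input rescaling or layer normalization.

For lower bounds we use the larger class
$$\mathcal C^s_A=\{\Psi\in H^s:\ \Psi=A\circ q\text{ on }\Omega\text{ for some continuous equivariant }q:\Omega\to\mathbb F^{N\times m}\}.$$
It covers all continuous equivariant networks. Positive invariant factors can be absorbed into $q$, so $\mathcal T_A\subset\mathcal C_A^s$ when $A$ is $C^s$.

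### 2.2 Variational completeness

**Definition 2.** A readout $A$ of class $C^s$ is *$H^s$-complete* if $\mathcal T_A$ is dense in $H^s_a$.

For $d=3$, the molecular Hamiltonian
$$\hat H=-\frac12\sum_i\nabla_i^2-\sum_{i,a}\frac{Z_a}{|x_i-R_a|}+\sum_{i<j}\frac1{|x_i-x_j|}$$
has form domain $H^1_a$ and operator domain $H^2_a$, and its eigenfunctions are continuous [21]. Let $E_*$ be the bottom of its spectrum. For nonzero $\Psi$, normalized in $L^2$, put
$$E(\Psi)=\langle\Psi,\hat H\Psi\rangle,\qquad \Delta E=E(\Psi)-E_*,\qquad \operatorname{Var}=\|(\hat H-E(\Psi))\Psi\|_2^2 .$$
Completeness in $H^1$ makes $\Delta E$ arbitrarily small. Completeness in $H^2$ does the same for $\Delta E+\operatorname{Var}$.

Conversely, suppose that $E_*$ is a simple isolated eigenvalue, with real normalized eigenfunction $\psi_*$. Choose $|\lambda|=1$ with $\langle\lambda\psi_*,\Psi\rangle\ge0$, and let $f=\Psi-\lambda\psi_*$. The spectral gap gives $\|f\|_2^2\le C\Delta E$. Also $\langle f,(\hat H-E_*)f\rangle=\Delta E$ and $\|(\hat H-E_*)f\|_2^2=\operatorname{Var}+(\Delta E)^2$. Hence
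$$\|f\|_{H^1}^2\le C\Delta E,\qquad \|f\|_{H^2}^2\le C\big(\operatorname{Var}+\Delta E+(\Delta E)^2\big).\tag{2}$$

## 3 Main results

We treat the network first and the readout second. For the network, we use the two-sample condition of [1] together with an infinitesimal version of it.

**Definition 3 (Two-sample distinguishability).** The family $g$ *distinguishes tokens* if the following hold for every $Y\in\Omega$ and every $i$.

- If $Y'\in\mathbb R^{N\times d}\setminus GY$ and $y_i'=y_i$, then $g_i(Y;\theta)\ne g_i(Y';\theta)$ for some $\theta$.
- If $\xi\in\mathbb R^{N\times d}\setminus\{0\}$ and $\xi_i=0$, then $\partial_\xi g_i(Y;\theta)\neq0$ for some $\theta$.

Write $t_j=(y_j,\nu_j)$. In Appendix B.1 we verify the definition for a one-dimensional softmax head and for mean pooling:
$$
g_i=\frac{\sum_j e^{(a\cdot t_i)(b\cdot t_j)}\,v\cdot t_j}{\sum_j e^{(a\cdot t_i)(b\cdot t_j)}},\qquad\qquad g_i=\frac1N\sum_j\tanh(w\cdot t_j+b).\tag{3}
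$$

**Theorem 1.** *Suppose that $g$ distinguishes tokens, and let $M=2dN$. For almost every $(\theta_1,\dots,\theta_M)$ the following holds. If $A$ is a readout of class $C^s$ and $q\in C_c^\infty(\Omega;\mathbb F^{N\times m})$ is equivariant, then $W\cdot(A\circ q)$ lies in the $H^s$ closure of $\mathcal T_A$.*

From now on we fix such a family and such parameters. They do not depend on the target or on the accuracy.

A *nodal domain* of a continuous real function is a connected component of the set where it is nonzero. For a nodal domain $U$ of an antisymmetric function, let $G_U=\{\sigma\in G:\sigma U=U\}$. The function has constant sign on $U$, so $G_U\subset G^+$.

**Theorem 2.** *Let $A$ be a real readout, and let $\psi\in H^1_a$ be real and continuous. The following are equivalent.*

1. *$\psi$ lies in the $H^1$ closure of $\mathcal T_A$.*
2. *$\psi$ lies in the $H^1$ closure of $\mathcal C^1_A$.*
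3. *For every nodal domain $U$ of $\psi$, there is a nodal domain $V$ of $A$, of the same sign, with $G_U\subset G_V$.*

*Moreover, $A$ is $H^1$-complete if and only if it has a nodal domain invariant under $G^+$.*

To verify completeness, it suffices to choose one matrix $Q$ and join it to $\sigma Q$ inside $\{A\ne0\}$, for each generator $\sigma$ of $G^+$.

Counting nodal domains is known to rule out *exact* representation by products of determinants [13, 14] and by Vandermonde products [7]. Theorem 2 identifies the part of this obstruction that survives approximation in energy, and shows that there is no other obstruction.

## 4 Applications to practical architectures

Our lower bounds use two Coulomb systems. For $\omega\in S^2$, let
$$X_\omega=Z^{-1}(\omega,-\omega;\,2\omega,-2\omega),$$
where the first two electrons have spin up. These antipodal configurations come from the study of beryllium in [13]. With $\tau=(12)(34)$, they satisfy $X_{-\omega}=\tau X_\omega$.

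**Proposition 1.** *For every sufficiently large $Z$, both of the following systems have a simple isolated lowest eigenvalue, and the ground state $\psi_*$ has the stated property.*

- *(Atom.) Take one nucleus of charge $Z$ at the origin and $N_\uparrow=N_\downarrow=2$. Then $\psi_*(X_\omega)\ne0$ for all $\omega$.*
- *(Dimer.) Take nuclei of charge $Z$ at $0$ and $Re_1$, with $R$ sufficiently large depending on $Z$, and $N_\uparrow=N_\downarrow=4$. Then $\psi_*$ is nonzero on every configuration formed by $X_\omega$ and the translate of $X_{\omega'}$ by $Re_1$.*

The atom alone decides completeness for four electrons with two of each spin.

**Corollary 1.** *A real readout for $d=3$ and $N_\uparrow=N_\downarrow=2$ is either $H^1$-complete, or satisfies $\Delta E\ge c>0$ on the atom for all nonzero $\Psi\in\mathcal C_A^1$.*

### 4.1 Sums of determinants

Let $Q=(Q^1,\dots,Q^K)$ consist of $K$ matrices of size $N\times N$, and let $Q^k_\uparrow,Q^k_\downarrow$ be their diagonal spin blocks. The *full* and *factorized* readouts are
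$$\sum_{k=1}^K\det Q^k\qquad\text{and}\qquad\sum_{k=1}^K\det Q^k_\uparrow\,\det Q^k_\downarrow .$$
Psiformer uses the first and the original FermiNet uses the second, both with real entries. Define $\kappa$ by the following table. The last two columns summarize Theorem 3.

| Readout | $\kappa$ | Least $K$ for the energy | Least $K$ for the variance |
|---|---|---|---|
| real, factorized | 1 | 2 | 4 |
| real, full | 2 | 1 | 2 |
| complex, factorized | 2 | 1 | 2 |
| complex, full | 4 | 1 | 1 |

**Theorem 3.** *Let $s\in\{1,2\}$.*

1. *If $\kappa K\ge2s$, the readout is $H^s$-complete for every $d\ge2$ and all electron numbers.*
2. *If $\kappa K<2s$, then for one of the systems in Proposition 1 there is $c>0$ such that every nonzero $\Psi\in\mathcal C^s_A$ satisfies $\Delta E\ge c$ (for $s=1$) or $\Delta E+\operatorname{Var}\ge c$ (for $s=2$).*

For $d\le3$ and unrestricted smooth symmetric factors, the upper bounds in the third row are those of [8]. Theorem 3 shows that their two terms are necessary for spinful electrons in three dimensions, even if every orbital is trainable. It also shows that a full determinant lowers this count to one.

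The first two rows separate the two single-determinant models compared in [6]. The full model can reach every ground-state energy. The factorized model cannot, whatever the size of the network.

When $\kappa K=2$, the energy converges but the variance need not. In fact it can be forced to diverge.

**Theorem 4.** *Let $\kappa K=2$, and consider the atom of Proposition 1. There are $c,C>0$ such that, for all small $\varepsilon>0$,*
$$e^{c/\varepsilon}\le\inf\{\operatorname{Var}(\Psi):\ 0\ne\Psi\in\mathcal C^2_A,\ \Delta E(\Psi)\le\varepsilon\}\le e^{C/\varepsilon}.$$

Variational Monte Carlo relies on the variance falling as the energy improves. For one real full determinant on these ions, the variance instead tends to infinity along every minimizing sequence. A second determinant removes the obstruction.

### 4.2 Sortlets and Vandermonde products

For $a\in\mathbb R^N$ with sorted entries $a_{(1)}\le\dots\le a_{(N)}$ and sorting permutation $\pi_a$, the Vandermonde product [11] and the sortlet [7] are, up to sign,
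$$\prod_{i<j}(a_j-a_i)\qquad\text{and}\qquad\operatorname{sgn}(\pi_a)\,(a_{(N)}-a_{(1)})\prod_{i<N}(a_{(i+1)}-a_{(i)}).$$

**Corollary 2.** *For every nonzero real readout $A$, the readout $(Q,Q')\mapsto A(Q)+A(Q')$ is $H^1$-complete. In particular, two sortlets or two Vandermonde products are $H^1$-complete. A single one is not, unless $G^+$ is trivial.*

This answers the universality question of [7] in the energy norm, with a real readout that costs $O(N\log N)$ operations.

### 4.3 Coordinate backflow

Classical backflow [15, 25] evaluates a fixed smooth real Slater function $D$ at displaced coordinates and multiplies it by a symmetric amplitude. With a nonnegative amplitude, this is the readout
$$A(a,Q)=\Big(\sum_i a_i\Big)^2D(Q),\qquad a\in\mathbb R^N,\quad Q\in\mathbb R^{N\times d}.$$

**Corollary 3.** *This readout is $H^1$-complete if and only if $D$ has a $G^+$-invariant nodal domain. The condition holds if $D$ has exactly two nodal domains. It fails if $D=D_\uparrow D_\downarrow$ and $N_\uparrow,N_\downarrow\ge2$.*

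Spin-polarized Slater functions with two nodal domains are studied in [14]. For such a reference, general many-body backflow reaches every ground-state energy without changing the orbitals.

### 4.4 Repairing a factorized readout

The criterion also shows how little must be added to an incomplete model. Let $N_\uparrow=N_\downarrow=n\ge2$, and split $Q\in\mathbb R^{N\times m}$ into its two blocks of rows $Q_\uparrow,Q_\downarrow$. Consider the pairing determinant $\det(Q_\uparrow Q_\downarrow^\top)$, a form related to the ansatz of [24]. For $m=n$ it is a factorized determinant.

**Corollary 4.** *For $m=n+1$, the pairing determinant is $H^1$-complete.*

## 5 Conclusion

Token distinguishability reduces the expressivity of transformer wave functions to a question about the readout. For the energy, the answer depends only on the symmetries of its nodal domains. For sums of determinants, one inequality decides both the energy and the variance.

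The results have limits. They concern Sobolev approximation rather than exact representation. They do not bound the width of $\rho$ or address optimization. The Coulomb lower bounds are proved for large nuclear charge. The atomic bounds apply to neutral beryllium if its ground state is simple and nonzero on one antipodal sphere, which we have not proved.

## References

1. J. Cheng, T. Lin, Z. Shen, Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. NeurIPS, 2025.
2. D. Pfau, J. Spencer, A. Matthews, W. Foulkes. Ab initio solution of the many-electron Schrödinger equation with deep neural networks. *Phys. Rev. Research* 2, 2020.
3. J. Hermann, Z. Schätzle, F. Noé. Deep-neural-network solution of the electronic Schrödinger equation. *Nat. Chem.* 12, 2020.
4. I. von Glehn, J. Spencer, D. Pfau. A self-attention ansatz for ab-initio quantum chemistry. arXiv:2211.13672.
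5. M. Hutter. On representing (anti)symmetric functions. arXiv:2007.15298.
6. J. Lin, G. Goldshlager, L. Lin. Explicitly antisymmetrized neural network layers for variational Monte Carlo simulation. arXiv:2112.03491.
7. J. Richter-Powell, L. Thiede, A. Aspuru-Guzik, D. Duvenaud. Sorting out quantum Monte Carlo. arXiv:2311.05598.
8. G. Carleo, R. Rossi. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476.
9. H. Ye, R. Li, Y. Gu, Y. Lu, D. He, L. Wang. $\widetilde O(N^2)$ representation of general continuous anti-symmetric function. arXiv:2402.15167.
10. L. Fu. Fermi Sets: universal and interpretable neural architectures for fermions. arXiv:2601.02508.
11. T. Pang, S. Yan, M. Lin. $O(N^2)$ universal antisymmetry in fermionic neural networks. arXiv:2205.13205.
12. G. Friesecke, B. Goddard. Explicit large nuclear charge limit of electronic ground states for Li, Be, B, C, N, O, F, Ne and basic aspects of the periodic table. *SIAM J. Math. Anal.* 41, 2009. arXiv:0807.0628.
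13. D. Bressanini, D. Ceperley, P. Reynolds. What do we know about wave function nodes? arXiv:quant-ph/0106062.
14. L. Mitas. Fermion nodes and nodal cells of noninteracting and interacting fermions. arXiv:cond-mat/0605550.
15. R. Feynman, M. Cohen. Energy spectrum of the excitations in liquid helium. *Phys. Rev.* 102, 1956.
16. T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
17. A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
18. H. Brezis, T. Gallouët. Nonlinear Schrödinger evolution equations. *Nonlinear Anal.* 4, 1980.
19. D. Adams, L. Hedberg. *Function Spaces and Potential Theory.* Springer, 1996.
20. B. White. Homotopy classes in Sobolev spaces and the existence of energy minimizing maps. *Acta Math.* 160, 1988.
21. T. Kato. Fundamental properties of Hamiltonian operators of Schrödinger type. *Trans. AMS* 70, 1951; On the eigenfunctions of many-particle systems in quantum mechanics. *Comm. Pure Appl. Math.* 10, 1957.
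22. J. Milnor, J. Stasheff. *Characteristic Classes.* Princeton, 1974.
23. H. Cycon, R. Froese, W. Kirsch, B. Simon. *Schrödinger Operators.* Springer, 1987.
24. W. T. Lou et al. Neural wave functions for superfluids. arXiv:2305.06989.
25. P. López Ríos et al. Inhomogeneous backflow transformations in quantum Monte Carlo calculations. arXiv:0801.0518.

## Appendix A. Detailed related works

**Antisymmetric approximation.** Exact and uniform representations with $dN+1$ terms are given in [9, 10]. The use of $H^1$ and $H^2$, the deletion of sets of codimension $2s$, the logarithmic cutoff and the formula we use for factorized readouts all appear in [8]. Lemma 4 extends the deletion step from linear subspaces to submanifolds by a classical duality argument [19].

**Equivariant networks.** The strategy of Theorem 1 is that of [1]. To pass from finite data sets to all of $\Omega$, we use a dimension count that is a special case of the finite witness theorem [16].

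**Nodes and topology.** The difference between the nodal domains of beryllium and those of its Hartree–Fock approximation is discussed in [13, 14], and the effect of backflow on nodes in [25]. Restricting Sobolev functions to families of low-dimensional sets is a standard way to detect topology [20]. The lower bound in Theorem 4 uses the Brezis–Gallouët inequality [18].

## Appendix B. Proofs of Theorems 1 and 2

All mollifiers are radial and nonnegative, so they preserve invariance, antisymmetry and equivariance.

### B.1 Proof of Theorem 1

**Lemma 1.** *Let $\mathcal M$ be a second countable analytic manifold of dimension $k$. Let $F:\mathcal M\times\Theta\to\mathbb R$ be analytic, with $F(z,\cdot)\not\equiv0$ for each $z$. For almost every $(\theta_0,\dots,\theta_k)$, the functions $F(\cdot,\theta_j)$ have no common zero.*

*Proof.* The exceptional set is $\sigma$-compact, hence measurable. Choose a point in each component of $\mathcal M$. For almost every $\theta_0$, the function $F(\cdot,\theta_0)$ is nonzero at all these points. This proves the case $k=0$.

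For $k>0$, the zero set of such a function is covered by countably many analytic hypersurfaces. Indeed, in a chart, each zero is a point where some partial derivative vanishes and has nonzero gradient. Apply induction to the disjoint union of these hypersurfaces, and then Fubini's theorem. ∎

*Proof of Theorem 1.*

**Step 1.** For each $i$, apply Lemma 1 to the functions
$$
\begin{aligned}
&g_i(Y;\theta)-g_i(Y';\theta)&&\text{on }\{(Y,Y'):Y\in\Omega,\ Y'\notin GY,\ y'_i=y_i\},\\
&\partial_\xi g_i(Y;\theta)&&\text{on }\{(Y,\xi):Y\in\Omega,\ \xi\ne0,\ \xi_i=0\}.
\end{aligned}
$$
Both manifolds have dimension $2dN-d<M$. So, for almost all parameters, every $u_i$ is an immersion on $\Omega$, and
$$Y\in\Omega,\quad u_i(Y)=u_j(Y')\quad\Longrightarrow\quad (Y',j)=(\sigma Y,\sigma(i))\ \text{ for some }\sigma\in G.\tag{4}$$
To see (4), note that $\nu_i=\nu_j$, so equivariance reduces it to $j=i$. Then $Y'=\sigma Y$ for some $\sigma$, and general position forces $\sigma(i)=i$.

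**Step 2.** Let $\hat q(Y)=q(\operatorname{artanh}Y)$, extended by zero outside the open cube, and let $\mathcal Y=[-1,1]^{N\times d}$. We construct a smooth map $\rho$ with
$$\rho(u_j(Y'))=\hat q_j(Y')\qquad\text{for all }Y'\in\mathcal Y\text{ and all }j.\tag{5}$$
By a partition of unity, it suffices to do this near each point $p$ of the compact set $\bigcup_ju_j(\mathcal Y)$. If $p\notin\bigcup_ju_j(\operatorname{supp}\hat q)$, take $\rho=0$ near $p$.

Otherwise $p=u_i(Y)$ with $Y\in\operatorname{supp}\hat q\subset\Omega$. Since $u_i$ is an immersion, there are an open neighborhood $B$ of $Y$ and a smooth map $\lambda$ defined near $p$ with $\lambda\circ u_i=\mathrm{id}$ on $B$. Consider the pairs $(Y',j)$ with $Y'\in\mathcal Y$ that are not of the form $(\sigma Y'',\sigma(i))$ with $Y''\in B$. They form a compact set, whose image misses $p$ by (4). By equivariance, $\rho=\hat q_i\circ\lambda$ therefore satisfies (5) on a small neighborhood of $p$.

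**Step 3.** Tanh networks with one hidden layer approximate any smooth map uniformly on compact sets, together with its derivatives of order at most two [17, Theorem 4.1]. The maps $X\mapsto u_i(\tanh X)$ are bounded and have bounded first and second derivatives. Replacing $\rho$ by such networks therefore approximates $A\circ q$, with its derivatives of order at most $s$, uniformly on $\mathbb R^{N\times d}$. Multiplying by $W\in H^s$ gives convergence in $H^s$. ∎

**Verification of (3).** Put $F_Y(w)=\sum_je^{w\cdot t_j}$. Exponentials with distinct exponents are linearly independent over the polynomials. Thus $F_Y=F_{Y'}$ implies $Y'\in GY$. Likewise, for $Y\in\Omega$, the identity
$$\partial_\xi F_Y=\sum_j\big(w\cdot(\xi_j,0)\big)e^{w\cdot t_j}\equiv0$$
implies $\xi=0$.

The softmax head equals $v\cdot(\nabla\log F_Y)((a\cdot t_i)b)$. Since $t_i\ne0$, we may choose $a\cdot t_i=1$. Since $F_Y(0)=N$, a failure of either condition in Definition 3 would give $F_Y=F_{Y'}$ or $\partial_\xi F_Y=0$, respectively.

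For mean pooling, $e^{2b}(1-g_i)\to\frac2NF_Y(-2w)$ as $b\to+\infty$, together with its first derivatives in $Y$. The same conclusion follows.

### B.2 Proof of Theorem 2

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a finite $G$-invariant family of linear subspaces $L$ of codimension two, and for small $\delta>0$, define
$$\eta_\delta(X)=\prod_L\vartheta\Big(\frac{\log\operatorname{dist}(X,L)}{\log\delta}\Big).\tag{6}$$
This function is smooth and invariant. It vanishes within distance $\delta^2$ of the subspaces and tends to $1$ off them as $\delta\to0$. Its derivatives of order at most two are $O(\delta^{-4})$. Each factor is a function on the plane $L^\perp$, where its Dirichlet integral is $O(1/|\log\delta|)$. In particular, $\eta_\delta a\to a$ in $H^1$ for every $a\in C_c^\infty$.

Let $\ell_i$ be the first coordinate of $x_i$. Let $\mathcal N_0$ be the set where $\ell_i=\ell_j$ for at least two different pairs $\{i,j\}$, each consisting of electrons of equal spin. It is a union of subspaces of the above kind.

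**Lemma 2.** *Let $\mathcal K$ be a compact $G$-invariant set disjoint from $\mathcal N_0$. Let $\Gamma\le G^+$, and let $V\subset\mathbb R^{N\times m}$ be nonempty, path connected and $\Gamma$-invariant. Then there is a continuous $\Gamma$-equivariant map $\mathcal K\to V$.*

*Proof.* Form a graph whose vertices are the ways of ordering the electrons of each spin. Join two vertices by an edge of length one if they differ by exchanging two neighbors. The group $G$ acts freely on the vertices, and an element preserving an edge is the identity or a transposition. Hence $\Gamma$ acts freely on both vertices and edges.

Choose a point of $V$ for one vertex in each $\Gamma$-orbit, and extend equivariantly. Then choose a path in $V$ with the required endpoints for one edge in each orbit, and extend again. This maps the graph equivariantly into $V$.

It remains to map $\mathcal K$ to the graph. By compactness, there is $\delta>0$ such that each $X\in\mathcal K$ has at most one equal-spin pair with $|\ell_i-\ell_j|\le\delta$. If there is none, send $X$ to its ordering by $\ell$. Otherwise $i$ and $j$ are neighbors in that ordering. Send $X$ to the edge exchanging them, at distance $\frac12(1-(\ell_j-\ell_i)/\delta)$ from the endpoint where $i$ precedes $j$. This map is continuous and equivariant. ∎

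The next lemma turns forced zeros into lower bounds.

**Lemma 3.** *Let $\Sigma$ be a compact manifold, possibly with boundary, and let $B\subset\mathbb R^k$ be a closed ball. Let $\gamma:\Sigma\times\mathbb R^k\to\mathbb R^{N\times d}$ be smooth, with each $\gamma(z,\cdot)$ affine and onto, and with $\gamma(\Sigma\times B)\subset\Omega$. Suppose that $\sup|h|^2\le a\|h\|_{H^1}^2+b\|h\|_{H^2}^2$ for all smooth $h$ on $\Sigma$. Then every $f\in H^2$ that is continuous on $\Omega$ satisfies*
$$\int_B\sup_{z\in\Sigma}|f(\gamma(z,p))|^2\,dp\le C\big(a\|f\|_{H^1}^2+b\|f\|_{H^2}^2\big),$$
*with $C$ independent of $f,a,b$. If $b=0$, it suffices that $f\in H^1$.*

*Proof.* The image of Lebesgue measure on $B$ under $\gamma(z,\cdot)$ has a density bounded uniformly in $z$. For smooth $f$, the chain rule and Fubini's theorem give
$$\int_B\|f\circ\gamma(\cdot,p)\|^2_{H^s(\Sigma)}\,dp\le C\|f\|_{H^s}^2.$$
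For general $f$, mollify. This does not increase the Sobolev norms, and it converges uniformly on $\gamma(\Sigma\times B)$. ∎

*Proof of Theorem 2.* Statement 1 implies statement 2 because $\mathcal T_A\subset\mathcal C_A^1$.

**Step 1: 2 implies 3.** Fix $U$ and $X\in U$. For each $\sigma\in G_U$, choose a smooth path $\gamma_\sigma$ in $U$ from $X$ to $\sigma X$. Since $\sigma$ is even, there is also a smooth path $R_\sigma$ in $SO(dN)$ from the identity to $\sigma$. The path
$$t\mapsto\gamma_\sigma(t)+R_\sigma(t)p$$
joins $X+p$ to $\sigma(X+p)$. For $p$ in a small ball, all these paths lie in $U$, and $|\psi|\ge\mu>0$ on them.

Let $\Psi=A\circ q\in\mathcal C^1_A$. Apply Lemma 3 to $f=\Psi-\psi$, with $\Sigma$ a finite union of intervals and $b=0$. If $\|f\|_{H^1}$ is small enough, there is $p$ such that $|f|<\mu$ on all the paths. Their images under $q$ join $Q=q(X+p)$ to each $\sigma Q$ inside $\{A\neq0\}$, and $A(Q)$ has the sign of $\psi$ on $U$. The nodal domain containing $Q$ is the required $V$.

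**Step 2: approximation of the amplitude.** Let $O=\{\psi\ne0\}\subset\Omega$, and let $e=\operatorname{sign}\psi$. We claim that $|\psi|$ is an $H^1$ limit of functions $Wb^r$, with $b\in C_c^\infty(O\setminus\mathcal N_0)$ nonnegative and invariant.

First approximate $|\psi|$ by $(|\psi|-\varepsilon)_+$ times a radial cutoff. The result has compact support in $O$. Divide by $W$, mollify, and multiply by the cutoff (6) for $\mathcal N_0$. Since $W^{\pm1}$ are locally Lipschitz, we obtain nonnegative invariant functions $a\in C_c^\infty(O\setminus\mathcal N_0)$ with $Wa$ arbitrarily close to $|\psi|$.

Now take a nonnegative invariant $\chi\in C_c^\infty(O\setminus\mathcal N_0)$ equal to $1$ on $\operatorname{supp}a$, and set $b=\chi\,(a+\varepsilon')^{1/r}$. Then $b^r=a+\varepsilon'\chi^r\to a$ as $\varepsilon'\to0$, proving the claim.

The sign $e$ is locally constant on $O$, and $\nabla\psi=0$ almost everywhere outside $O$. Hence $Web^r$ approximates $\psi$ in $H^1$.

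**Step 3: 3 implies 1.** Fix $b$ as above and put $\mathcal K=\operatorname{supp}b$. Choose one nodal domain $U$ of $\psi$ in each $G$-orbit. Statement 3 and Lemma 2 give a continuous $G_U$-equivariant map $h_U:\mathcal K\to V$. Define
$$q_0(\sigma X)=\sigma h_U(X)\qquad(X\in\mathcal K\cap U,\ \sigma\in G).$$
This is well defined because $h_U$ is $G_U$-equivariant. It is continuous and $G$-equivariant on $\mathcal K$, and $eA(q_0)>0$ there.

Extend $q_0$ by Tietze's theorem, average over $G$, mollify, and multiply by an invariant cutoff equal to $1$ near $\mathcal K$. We obtain an equivariant $q_1\in C_c^\infty(\Omega)$ with $eA(q_1)>0$ near $\mathcal K$. Set
$$q=\big(b\,|A(q_1)|^{-1/r}\big)\star q_1,$$
where the scalar factor is zero outside $\mathcal K$. Then $q\in C_c^\infty(\Omega)$ is equivariant and $A\circ q=eb^r$. Theorem 1 and Step 2 give statement 1.

**Step 4: completeness.** If a nodal domain $V$ of $A$ is $G^+$-invariant, so is its image under an odd permutation, which has the opposite sign. Statement 3 then holds for every smooth compactly supported antisymmetric $\psi$. These functions are dense in $H^1_a$.

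For the converse, let $z_i\in\mathbb C$ be formed from the first two coordinates of $x_i$. Let $\mathcal V=\prod(z_i-z_j)$, the product running over equal-spin pairs $i<j$. By homogeneity, $\mathcal V:\{\mathcal V\ne0\}\to\mathbb C\setminus\{0\}$ is a fiber bundle. Its total space is connected, and a small loop around one subspace $z_i=z_j$ maps to a generator of $\pi_1(\mathbb C\setminus\{0\})$. The homotopy sequence shows that the fibers are connected.

It follows that $\{\operatorname{Re}\mathcal V>0\}$ is connected. This set is a nodal domain of $e^{-|X|^2}\operatorname{Re}\mathcal V$ with stabilizer $G^+$. If $A$ is complete, statement 3 therefore supplies a $G^+$-invariant nodal domain of $A$. ∎

## Appendix C. Proofs for the applications

### C.1 Proof of Proposition 1

The space $L^2_a$ is identified with the sector $S_z=(N_\uparrow-N_\downarrow)/2$ of the usual fermionic space by taking one spin component. Let $E_n$ be the ground-state energy of $n$ electrons and one nucleus of charge $Z$. We use two results of Friesecke and Goddard [12, Theorems 3.1, 4.1 and 7.1].

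**(a)** For large $Z$, the eigenvalue $E_4$ is simple and isolated, and its eigenfunction is a spin singlet. After the rescaling $x\mapsto Zx$ and a choice of phase, it converges in $L^2$ to a state whose $\uparrow\uparrow\downarrow\downarrow$ component is a nonzero multiple of
$$D_{2s}(x_1,x_2)D_{2s}(x_3,x_4)+\frac c{\sqrt3}\sum_{k=1}^3D_{2p_k}(x_1,x_2)D_{2p_k}(x_3,x_4).\tag{7}$$
Here $c=-0.231\ldots$, and $D_\alpha(x,y)=\phi_{1s}(x)\phi_\alpha(y)-\phi_\alpha(x)\phi_{1s}(y)$ is built from the real hydrogen orbitals.

**(b)** For $2\le n\le8$, we have $E_n=-\frac{n+6}8Z^2+c_nZ+O(1)$. To three decimals,
$$(c_2,c_3,c_4,c_5,c_6)=(0.625,\ 1.023,\ 1.559,\ 2.328,\ 3.259).$$

**The atom.** For $a>0$, we have $D_{2s}(a\omega,-a\omega)=0$ and $D_{2p_k}(a\omega,-a\omega)=C(a)\omega_k$ with $C(a)\ne0$. So (7) is a nonzero constant on the sphere $(\omega,-\omega;2\omega,-2\omega)$. Near this sphere the rescaled potentials are smooth, with bounds uniform in $Z$, and the rescaled eigenvalues are bounded. Interior elliptic estimates upgrade the $L^2$ convergence to uniform convergence on the sphere. This proves the first claim.

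**The dimer.** Since $E_0=0$ and $E_1=-Z^2/2$, statement (b) gives $E_n+E_{8-n}>2E_4$ for $n\ne4$ and large $Z$. Fix such a $Z$, and work in the fermionic space with spin.

For $I\subset\{1,\dots,8\}$, let $\hat H_I$ describe two noninteracting ions, with the electrons in $I$ assigned to the nucleus at $0$ and the rest to the other nucleus. It acts on functions antisymmetric within each group. There is $\beta>0$, independent of $R$, such that
$$\hat H_I\ge2E_4+\beta\quad(|I|\ne4),\qquad \hat H_I\ge2E_4+\beta-\beta|\Phi_I\rangle\langle\Phi_I|\quad(|I|=4),$$
where $\Phi_I$ is the product of the two atomic ground states.

Choose smooth functions with $\chi_1^2+\chi_2^2=1$ on $\mathbb R^3$ and gradients $O(1/R)$, such that $\chi_1=1$ on $\{x\cdot e_1\le R/3\}$ and $\chi_2=1$ on $\{x\cdot e_1\ge2R/3\}$. Put $J_I=\prod_{i\in I}\chi_1(x_i)\prod_{i\notin I}\chi_2(x_i)$. On the support of $J_I$, the potential $\hat H-\hat H_I$ is at least $-C/R$. The IMS localization formula [23] gives, for normalized antisymmetric $\Psi$,
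$$\langle\Psi,\hat H\Psi\rangle\ge2E_4+\beta-\frac CR-\beta\sum_{|I|=4}|\langle J_I\Phi_I,\Psi\rangle|^2 .\tag{8}$$
By antisymmetry the 70 terms in the sum are equal. The sum is therefore $|\langle\Phi^R,\Psi\rangle|^2$, where $\Phi^R=70^{-1/2}\sum_{|I|=4}\pm J_I\Phi_I$, with the signs that make it antisymmetric. As $R\to\infty$, we have $J_I\Phi_I-\Phi_I\to0$ in $L^2$, and the $\Phi_I$ become orthogonal. Thus $\|\Phi^R\|_2\to1$.

Antisymmetrized products of compactly supported atomic trial states give $\limsup_{R\to\infty}\inf\operatorname{spec}\hat H\le2E_4$. By (8), the second min-max value is at least $2E_4+\beta-C/R$. Hence the lowest eigenvalue is simple and isolated for large $R$. Applying (8) to its eigenfunction shows that this differs from $\Phi^R$ by $o(1)$ in $L^2$, up to a phase. A simple eigenfunction is a spin singlet, so it lies in the sector $N_\uparrow=N_\downarrow=4$.

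Near the configurations in the statement, translate the second group of electrons back by $Re_1$. The ground state then converges in $L^2$ to a nonzero multiple of the product of two atomic ground states. Interior elliptic estimates again make the convergence uniform, and the first claim completes the proof. ∎

### C.2 Proofs of Corollaries 1–4

*Corollary 1.* Here $G^+=\{1,\tau\}$. The sphere $\{X_\omega\}$ lies in one nodal domain of $\psi_*$, which is therefore $G^+$-invariant. If $A$ is not complete, Theorem 2 excludes both $\psi_*$ and $-\psi_*$ from the closure of $\mathcal C^1_A$. This class is closed under positive scaling, so (2) gives the gap. ∎

*Corollary 2.* Choose $Q$ with $A(Q)>0$, and let $\sigma\in G^+$. The polygonal path through $Q$, $0\star Q$, $0\star\sigma Q$ and $\sigma Q$ stays in $\{A\ge0\}$. Using it in one argument at a time joins $(Q,Q)$ to $(\sigma Q,\sigma Q)$ while the sum stays positive. Theorem 2 gives completeness.

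Both examples are readouts. Only the $C^1$ regularity of the sortlet needs comment. It is polynomial for each ordering, it is an odd reflection across each wall, and the gradients of its pieces vanish where two consecutive gaps are zero. For both examples, the nodal domains are the sets of vectors with a given strict ordering. Their stabilizers are trivial. ∎

*Corollary 3.* The nodal domains of $A$ are products of a half-space $\{\pm\sum_i a_i>0\}$ with a nodal domain of $D$, so the stabilizers are the same. If $D$ has two nodal domains, they are $\{D>0\}$ and $\{D<0\}$, which are $G^+$-invariant. If $D=D_\uparrow D_\downarrow$, a permutation that is odd in both spins lies in $G^+$ and reverses the sign of $D_\uparrow$. It therefore preserves no nodal domain. ∎

*Corollary 4.* Start from $Q_\uparrow=Q_\downarrow=[I_n\ 0]$. Let $(P,P')\in G^+$, viewed as a pair of permutation matrices with equal determinants. Multiply both blocks on the right by a path in $SO(n+1)$ from the identity to $\operatorname{diag}(P,\det P)$. This leads to $(PQ_\uparrow,PQ_\downarrow)$. Then multiply the second block on the left by a path in $SO(n)$ from the identity to $P'P^{-1}$. The readout equals $1$ throughout, so Theorem 2 applies. ∎

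### C.3 Proof of Theorem 3

**Lemma 4.** *Let $\mathcal N\subset\Omega$ be relatively closed and $G$-invariant, and suppose that it is a finite union of smooth submanifolds of codimension at least $2s$. Then the antisymmetric functions in $C_c^\infty(\Omega\setminus\mathcal N)$ are dense in $H^s_a$.*

*Proof.* By duality, it suffices to show that an antisymmetric distribution $T\in H^{-s}$ vanishing on $\Omega\setminus\mathcal N$ is zero.

Consider first a compactly supported element of $H^{-s}$ whose support lies in a linear subspace of codimension $c$. Its Fourier transform is a polynomial in the normal frequency $\zeta\in\mathbb R^c$. For almost every tangential frequency, this polynomial is square integrable against $(1+|\zeta|^2)^{-s}$. For a nonzero polynomial of degree $k$, this requires $2k+c<2s$. The distribution thus vanishes if $c\ge2s$. It also vanishes if it is odd in the normal variable and $c+2\ge2s$.

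If $\operatorname{supp}T$ meets $\Omega$, Baire's theorem gives a ball in which the support is nonempty and lies in one submanifold of codimension at least $2s$. Localizing and flattening the submanifold gives a contradiction. So $T$ is supported on the collision subspaces $\{x_i=x_j\}$ with $\nu_i=\nu_j$.

Near a point lying on exactly one of these, localize with a cutoff invariant under $(ij)$. The result is odd in $x_i-x_j$, and $d+2\ge2s$, so it vanishes. The remaining points form a finite union of subspaces of codimension $2d\ge2s$. The Baire argument now gives $T=0$. ∎

**Upper bounds.** Polynomials of degree less than $N$ in $(x,\nu)$ interpolate arbitrary values on the $N$ tokens of any $X\in\Omega$. Use such polynomials as one-electron orbitals. The map sending $X$ and the polynomial coefficients to the matrices of orbital values is then a submersion.

For the full readout, take $K$ sets of $N-1$ orbitals, with value matrices $P_k(X)\in\mathbb F^{N\times(N-1)}$. The matrices of rank $N-1-j$ form a submanifold of codimension $j(j+1)$ over $\mathbb F$. Rank deficiency thus has real codimension $\kappa$. By parametric transversality, for almost all coefficients the set
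$$\mathcal N=\{X\in\Omega:\operatorname{rank}P_k(X)<N-1\text{ for every }k\}$$
is a finite union of submanifolds of codimension at least $\kappa K\ge2s$. It is relatively closed and invariant.

Define the cofactor vectors $c_k$ by $\det[P_k\ f]=c_k^\top f$. They satisfy $c_k(\sigma X)=\operatorname{sgn}(\sigma)\,\sigma c_k(X)$, and they do not all vanish at any point of $\Omega\setminus\mathcal N$. For antisymmetric $\varphi\in C_c^\infty(\Omega\setminus\mathcal N)$, put
$$f_k=\frac{\varphi\,\overline{c_k}}{\sum_l|c_l|^2}.\tag{9}$$
These columns are smooth and equivariant, and $\sum_k\det[P_k\ f_k]=\varphi$.

For the factorized readout, take $K$ sets of $N$ orbitals, and let $D_k$ be the product of the two spin determinants. The zero set of such a product has real codimension $\kappa$ in matrix space. For almost all coefficients, the common zero set $\mathcal N$ of the $D_k$ in $\Omega$ therefore satisfies the hypotheses of Lemma 4. Multiply the first column of the $k$th matrix by the invariant function
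$$\frac{\varphi\,\overline{D_k}}{\sum_l|D_l|^2}.\tag{10}$$
The readout again equals $\varphi$.

In both cases, multiply the other columns by an invariant cutoff in $C_c^\infty(\Omega)$ equal to $1$ on $\operatorname{supp}\varphi$. This does not change the readout. By Theorem 1, $W\varphi$ lies in the closure of $\mathcal T_A$.

Finally, let $\psi\in C_c^\infty(\Omega\setminus\mathcal N)$ be antisymmetric. The function $\psi/W$ is Lipschitz and belongs to $H^s$. Its mollifications $\varphi_n$ converge to it uniformly and in $H^s$, and they are eventually supported in $\Omega\setminus\mathcal N$. Since $W\in H^s$ is locally Lipschitz, the product rule gives $W\varphi_n\to\psi$ in $H^s$. Lemma 4 proves completeness.

**Lower bound for $s=1$.** The only case is one real factorized determinant. The permutation $\tau$ reverses the sign of $\det Q_\uparrow$, so it preserves no nodal domain. Theorem 2 and Corollary 1 apply.

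**Lower bounds for $s=2$.** For $p=(a,a',F,F')\in(\mathbb R^3)^2\times(\mathbb R^{3\times3})^2$ and $\omega\in S^2$, let
$$\gamma(\omega,p)=(a+F\omega,\ a-F\omega;\ a'+F'\omega,\ a'-F'\omega).$$
This map is linear and onto in $p$, and $\gamma(-\omega,p)=\tau\gamma(\omega,p)$. By Proposition 1, there is a ball $B$ around $(0,0,I_3/Z,2I_3/Z)$ such that the atomic ground state satisfies $|\psi_*|\ge\mu>0$ on $\gamma(S^2\times B)$.

*Claim.* If $\kappa K=2$, every $\Psi\in\mathcal C^2_A$ has a zero on each sphere $\gamma(S^2,p)$ with $p\in B$.

For two real factorized terms or one complex term, the spin-up determinants define an odd continuous map $S^2\to\mathbb R^2$. It has a zero by the Borsuk–Ulam theorem.

For one real full determinant, let $r_1,\dots,r_4:S^2\to\mathbb R^4$ be its rows. Then $r_1+r_2$ and $r_3+r_4$ are even, while $r_1-r_2$ and $r_3-r_4$ are odd. If the determinant had no zero, these vectors would split the trivial rank-four bundle over $\mathbb{RP}^2$ into two trivial lines and two copies of the tautological line bundle $\mathcal L$. This is impossible, since that sum has total Stiefel–Whitney class $(1+x)^2=1+x^2\ne1$, where $x=w_1(\mathcal L)$ [22]. The claim follows.

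For at most three real factorized terms, use the dimer. Place $\gamma(\omega,p)$ at the first nucleus and $\gamma(\omega',p')$ at the second, with $\omega\in S^2$ and $\omega'$ on a great circle $S^1$. For $(p,p')$ in a small ball, we again have $|\psi_*|\ge\mu>0$ on these configurations.

Add zero terms if necessary, so that $K=3$. The three spin-up determinants are odd in $\omega$ and odd in $\omega'$. They define a section of $(\mathcal L\otimes\mathcal L')^{\oplus3}$ over $\mathbb{RP}^2\times\mathbb{RP}^1$, where $\mathcal L'$ is the tautological bundle of the second factor. The top Stiefel–Whitney class of this bundle is
$$(x+y)^3=x^2y\ne0\quad\text{in }(\mathbb Z/2)[x,y]/(x^3,y^2).$$
So the section has a zero, and $\Psi$ vanishes somewhere on each copy of $S^2\times S^1$.

In every case, normalize $\Psi$ and take $f=\Psi-\lambda\psi_*$ as in (2). Then $\sup|f|\ge\mu$ on each member of the family. On manifolds of dimension at most three, $H^2$ embeds in $C^0$. Lemma 3 gives $\|f\|_{H^2}\ge c$, and (2) completes the proof. ∎

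### C.4 Proof of Theorem 4

**Lower bound.** Expand a smooth function on $S^2$ in spherical harmonics, $h=\sum_lh_l$. We have $\sup|h_l|\le C\sqrt{l+1}\,\|h_l\|_2$. Splitting the sum at $\Lambda\ge2$ and applying Cauchy–Schwarz gives
$$\sup|h|^2\le C\big(\log\Lambda\,\|h\|_{H^1}^2+\Lambda^{-2}\|h\|_{H^2}^2\big).$$
Let $\Psi\in\mathcal C_A^2$ have $\Delta E\le\varepsilon\le1$. The claim in C.3, Lemma 3 and (2) yield
$$1\le C_0\big(\varepsilon\log\Lambda+\Lambda^{-2}(\operatorname{Var}+2)\big),$$
with $C_0$ independent of $\Psi$, $\varepsilon$ and $\Lambda$. For small $\varepsilon$, choose $\log\Lambda=1/(2C_0\varepsilon)$. Then
$$\operatorname{Var}\ge\frac{e^{1/(C_0\varepsilon)}}{2C_0}-2 .$$

**Upper bound.** Let $\alpha,\alpha'$ be the first two coordinates of $x_1-x_2$, and let $\beta,\beta'$ be those of $x_3-x_4$. Take the cutoff (6) for the six subspaces on which two of these four linear forms vanish, and set $\Psi=\eta_\delta\psi_*$. On the support of $\Psi$, at most one of the forms vanishes at any point.

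For the real full readout, take the three columns $(1,1,0,0)^\top$, $(0,0,1,1)^\top$ and $(\ell_1,\dots,\ell_4)^\top$. They are independent unless $\alpha=\beta=0$. For the complex factorized readout, take $D_1=(\alpha+i\alpha')(\beta+i\beta')$. For two real factorized terms, take $D_1=\alpha\beta$ and $D_2=\alpha'\beta'$. Each $D_k$ is a product of two $2\times2$ spin determinants. In all three cases, (9) or (10) with $\varphi=\Psi$ gives continuous equivariant orbitals. Hence $\Psi\in\mathcal C^2_A$.

The eigenvalue equation gives
$$\langle\Psi,(\hat H-E_*)\Psi\rangle=\frac12\int|\nabla\eta_\delta|^2\psi_*^2 .$$
For each of the six subspaces $L$, the function $\psi_*$ belongs to $H^2(L^\perp;L^2(L))$. This space embeds in $L^\infty(L^\perp;L^2(L))$ because $L^\perp$ is a plane. The integral is therefore $O(1/|\log\delta|)$.

Also $\|\Psi\|_2\to1$ as $\delta\to0$, and $\|\Psi\|_{H^2}=O(\delta^{-4})$. Thus $\Delta E\le C_1/|\log\delta|$ and $\operatorname{Var}\le C_2\delta^{-8}$. Taking $\delta=e^{-C_1/\varepsilon}$ proves the upper bound. ∎
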